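# ROBUST AVERAGE CASE COMPLEXITY FOR ARBITRARY MEASURES IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider linear problems in separable Hilbert spaces under an arbitrary probability measure with finite second moment, and we allow all measurable algorithms. The minimal average error is then a discontinuous function of the measure. We therefore count the nonadaptive linear functionals needed for error $\varepsilon$ under every measure within Wasserstein distance $\delta\varepsilon$ of the given one. For $0<\delta<1/3$ we determine this number, up to factors depending only on $\delta$ and a relative change of order $\delta$ in $\varepsilon$. It is the least doubling dimension of a set whose root mean square distance from the solution is at most $\varepsilon$. Gaussian random functionals attain it. In the same sense, adaption can reduce this number at most to its logarithm, and for small $\delta$ such a reduction occurs.

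## 1. Introduction

Wasilkowski and Woźniakowski [17] found the optimal affine algorithm and its optimal information for every measure $\mu$ with finite second moment. With $n$ functionals, the error is the root mean square distance $\tau_n(\mu)$ from the solution to the best affine subspace of dimension $n$. They proved that no algorithm is better when $\mu$ has certain reflection symmetries, and in [18] that adaption does not help under such symmetries. They also exhibited an atomic measure for which one functional and a nonlinear algorithm give error zero. This leaves open the case of all algorithms and all measures.

That case is our subject. Let $r_n(\mu)$ be the minimal average error over all algorithms using $n$ nonadaptive linear functionals. It vanishes for finitely supported measures, and these are dense. Hence no nontrivial lower bound on $r_n(\mu)$ can be continuous in $\mu$. We show that a formula appears once the measure may move by a small fraction of the error, in a Wasserstein distance $W$. The formula is that of [17], with affine subspaces replaced by sets of bounded doubling dimension.

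Let $D_s(\mu)$ be the root mean square distance from the solution to the best set of doubling dimension at most $s$. Fix $0<\delta<1/3$, and let $c_\delta,C_\delta$ denote positive constants depending only on $\delta$. We prove the following for every $\mu$ with finite second moment.

1. For nonadaptive information:

   a. If $s\ge1$ and $n\ge C_\delta s$, then $r_n(\mu)\le(1+\delta)D_s(\mu)$.

   b. If $s\ge C_\delta n$ and $0<\varepsilon<D_s(\mu)$, then $r_n(\nu)\ge(1-\delta)\varepsilon$ for some $\nu$ with $W(\mu,\nu)\le\delta\varepsilon$.

2. Let $n(\varepsilon,\delta)$ be the least $n\ge1$ such that $r_n(\nu)\le\varepsilon$ whenever $W(\mu,\nu)\le\delta\varepsilon$. Let $d(\varepsilon)$ be the least integer $s\ge1$ with $D_s(\mu)\le\varepsilon$. Then
$$c_\delta\, d((1+\delta)\varepsilon)\le n(\varepsilon,\delta)\le C_\delta\, d((1-2\delta)\varepsilon).\tag{1.1}$$

3. If $n$ adaptive functionals suffice in this robust sense for error $(1-3\delta)\varepsilon$, then $C_\delta2^n$ nonadaptive ones suffice for error $\varepsilon$. For $\delta\le1/200$, an exponential gap occurs for an atomic measure of the kind introduced in [17].

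4. Suppose the solution is approximated by a nonlinear encoder into $\mathbb R^n$ followed by a decoder, with product of Lipschitz constants at most $L\ge1$. Then $C_\delta n\log(2L)$ linear functionals match their average error under $\mu$ within the factor $1+\delta$.

5. A bound $r_n(\nu)\le L\,W(\mu,\nu)$ for all $\nu$, with $L$ finite, forces the support of the solution to have Assouad dimension at most $n$. Such a bound holds if this dimension is less than $n-2$.

We count functionals only, and we do not claim that the dependence on $\delta$ is optimal.

The main contribution is 1b, which holds against all linear functionals, evaluated exactly. The closest earlier result for general measures known to us is due to Jalal, Karmalkar, Dimakis and Price [12]; see also [1]. They bound the number of noisy measurements by a metric entropy at one scale. Their lower bound loses a logarithm of the signal-to-noise ratio, depends on the size of the matrix entries, and is void for exact information. Remark 5.2 shows that a single-scale entropy cannot replace $d$ in (1.1). Wu and Verdú [19] treat independent, identically distributed coordinates asymptotically. Barański, Gutman and Śpiewak [4] relate exact recovery from almost every projection to fractal dimensions, and point out that their converse fails for specially chosen projections.

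Doubling dimension has been used in related problems. Statement 1a is a mean square version of a theorem of Indyk and Naor [10]. Backurs, Indyk, Razenshteyn and Woodruff [2] connect sparse recovery with the doubling dimension of the set of sparse vectors. Distance to a doubling set was proposed as a metric analogue of principal components in [9]. At a single scale, our lower bound follows the Gaussian channel method of Price and Woodruff [13, 14], with the noise shaped by the measure. The step from there to all measures is a decomposition into pieces which are hard at their own scales and together account for almost all of $D_s(\mu)$.

Section 2 sets up the problem, and Section 3 introduces the widths $D_s$. Section 4 contains the algorithm and Section 5 the lower bound. Adaptive and nonlinear information are treated in Section 6, and exact recovery in Section 7. A Gaussian measure and an atomic measure serve as running examples.

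## 2. Formulation of the Problem

Let $S:F_1\to F_2$ be a bounded linear operator between real separable Hilbert spaces. Let $\mathcal P$ be the class of Borel probability measures on $F_1$ with finite second moment. Throughout, $\mu,\nu\in\mathcal P$. Logarithms are natural unless a base is shown. The letters $c,C$ denote positive absolute constants which may change from line to line.

*Nonadaptive information* consisting of $n$ functionals has the form
$$N(f)=[(f,g_1),\dots,(f,g_n)],\qquad g_i\in F_1.\tag{2.1}$$
In *adaptive information* the functionals come in rounds of fixed sizes $n_1,\dots,n_\ell$ with sum $n$. The elements $g_i$ of each round are Borel functions of the values found in earlier rounds. The *weight* of $N$ is
$$\Lambda(N)=\prod_{j=1}^{\ell}(1+n_j)-1.\tag{2.2}$$
It equals $n$ for nonadaptive information and is always less than $2^n$.

An *algorithm* is a Borel map $\varphi:\mathbb R^n\to F_2$. Its error is
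$$e(\varphi,N,\mu)=\Big(\int\|Sf-\varphi(N(f))\|^2\,\mu(df)\Big)^{1/2}.\tag{2.3}$$
Let $r_n(\mu)$ be the infimum of (2.3) over all $\varphi$ and all nonadaptive $N$ with $n$ functionals. Let $r_n^{\rm ad}(\mu)$ be the corresponding infimum over adaptive $N$. By Fubini's theorem, a random choice of $N$ and $\varphi$ cannot have a smaller root mean square error.

We compare measures in the norm in which the error is measured:
$$W(\mu,\nu)=\inf\big(E\|Sf-Sg\|^2\big)^{1/2},\tag{2.4}$$
where the infimum is over all couplings of $f\sim\mu$ and $g\sim\nu$. This is a pseudometric on $\mathcal P$, and finitely supported measures are dense; see [16, Chapter 6]. The *robust cardinality* of $\mu$ is
$$n(\varepsilon,\delta)=\min\{n\ge1:\ r_n(\nu)\le\varepsilon\ \text{ whenever }W(\mu,\nu)\le\delta\varepsilon\}.\tag{2.5}$$
We define $n^{\rm ad}(\varepsilon,\delta)$ in the same way from $r_n^{\rm ad}$. In (2.5) both the information and the algorithm may depend on $\nu$.

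**Remark 2.1:** If $S$ is one-to-one and $r_n(\mu)<\varepsilon$, then $n(\varepsilon,\delta)\le n$ for all sufficiently small $\delta$. Indeed, take $N$ and $\varphi$ with error below $\varepsilon$. By density in $L_2$ we may take $\varphi$ Lipschitz. Since $S^*$ has dense range, we may then take $g_i=S^*h_i$. Now $Sf-\varphi(N(f))$ is a Lipschitz function of $Sf$, so $e(\varphi,N,\cdot)$ is Lipschitz with respect to $W$. ■

## 3. Measure μ and Its Widths

Write $B(x,R)$ for a closed ball in $F_2$. Let $\operatorname{cov}(E,t)$ be the least number of closed balls of radius $t$, with arbitrary centers, that cover $E$.

(i) The *doubling dimension* of a nonempty set $M\subset F_2$ is
$$\operatorname{ddim}M=\sup_{x,R}\ \log_2\operatorname{cov}(M\cap B(x,R),R/2).$$
It does not increase on passing to a subset. If $\operatorname{ddim}M\le s$, iteration gives
$$\operatorname{cov}(M\cap B(x,R),t)\le(2R/t)^s,\qquad 0<t\le R.\tag{3.1}$$

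(ii) The *doubling width* of $\mu$ is
$$D_s(\mu)=\inf_{\operatorname{ddim}M\le s}\Big(\int\operatorname{dist}(Sf,M)^2\,\mu(df)\Big)^{1/2}.\tag{3.2}$$
By separability and dominated convergence, finite sets $M$ suffice in (3.2), and $D_s(\mu)\to0$ as $s\to\infty$. Since the distance to a set is a 1-Lipschitz function,
$$|D_s(\mu)-D_s(\nu)|\le W(\mu,\nu).\tag{3.3}$$
We let $d(\varepsilon)$ be the least integer $s\ge1$ with $D_s(\mu)\le\varepsilon$.

If $M$ in (3.2) ranges instead over affine subspaces of dimension at most $n$, we obtain $\tau_n(\mu)=(\sum_{i>n}\lambda_i)^{1/2}$. Here $\lambda_1\ge\lambda_2\ge\cdots$ are the eigenvalues of the centered covariance of $Sf$. By [17, Theorem 5.1], this is the minimal error of affine algorithms. It also satisfies (3.3). A ball in $\mathbb R^n$ is covered by $5^n$ balls of half its radius, so $D_{3n}\le\tau_n$.

(iii) The next lemma builds one doubling set from a nested family of sets, each controlled at a single scale.

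**Lemma 3.1:** Let $0<\beta\le1$, $Q\ge1$ and $t_j=(1+\beta)^j$. Let $E_{j_0}\subset E_{j_0+1}\subset\cdots$ be subsets of $F_2$ with finite nonempty union. Assume that
$$\operatorname{cov}\big(E_j\cap B(x,18t_j),(1+\beta)t_j\big)\le Q\qquad\text{for all }x\in F_2,\ j\ge j_0.\tag{3.4}$$
Then there is a finite set $M$ with $\operatorname{ddim}M\le\log_2(C\beta^{-2}Q^2)$ and
$$\operatorname{dist}(y,M)\le(1+2\beta)t_j\qquad\text{for all }y\in E_j,\ j\ge j_0.\tag{3.5}$$

**Proof:** Choose $j_1$ such that $E_j=E_{j_1}$ for $j\ge j_1$. For $j_0\le j\le j_1$, let $P_j$ be a maximal subset of $E_j$ with mutual distances greater than $4t_j$. For each $z\in P_j$, cover $E_j\cap B(z,4t_j)$ by at most $Q$ balls of radius $(1+\beta)t_j$ which meet this set. Call their centers the *candidates of level $j$*. Each candidate is within $2t_j$ of $E_j$ and within $6t_j$ of its point $z$.

Inspect the candidates in order of decreasing level. Keep a candidate of level $j$ if its distance from every point already kept exceeds $\beta t_j$. Let $M$ be the set of points kept. Then (3.5) holds.

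Fix a ball $B(x,R)$, and divide the points of $M$ in this ball into three classes by level.

*Levels with $\beta t_j\ge2R$.* Two kept points of such levels are more than $2R$ apart. So this class has at most one point.

*Levels with $t_j\le R/8$.* If this class is nonempty, let $i\ge j_0$ be the largest integer with $t_i\le R/8$. Then $R<16t_i$. Because the sets $E_j$ are nested, every point of the class is within $2t_i$ of $E_i\cap B(x,18t_i)$. By (3.4), the class is covered by at most $Q$ balls of radius $4t_i\le R/2$.

*Levels with $R/8<t_j<2R/\beta$.* There are at most $1+\log(16/\beta)/\log(1+\beta)\le C\beta^{-2}$ such levels. A candidate of such a level in $B(x,R)$ comes from a point $z\in P_j\cap B(x,14t_j)$. A ball of radius $(1+\beta)t_j$ contains at most one point of $P_j$, so (3.4) allows at most $Q$ such points $z$. Each level therefore contributes at most $Q^2$ points.

Altogether, $1+Q+C\beta^{-2}Q^2$ balls of radius $R/2$ suffice. ■

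**Example 1:** Let $\mu$ be Gaussian. Then $r_n(\mu)=\tau_n(\mu)$ by [17]. Since $r_n(\nu)\le\tau_n(\nu)\le\tau_n(\mu)+W(\mu,\nu)$,
$$\min\{n\ge1:r_n(\mu)\le\varepsilon\}\le n(\varepsilon,\delta)\le\min\{n\ge1:r_n(\mu)\le(1-\delta)\varepsilon\}.$$
Thus (2.5) agrees with the classical cardinality up to the factor $1-\delta$ in $\varepsilon$. ■

**Example 2:** Let $F_1=F_2$ have an orthonormal basis $\zeta_1,\zeta_2,\dots$, and let $S$ be the identity. Put
$$\mu(\{\zeta_i\})=\mu(\{-\zeta_i\})=\frac{3}{\pi^2i^2}.$$
This is an instance of [17, Example 3]. Here $r_1(\mu)=0$, whereas $\tau_q(\mu)\asymp q^{-1/2}$.

The set $M_q=\{0,\pm\zeta_1,\dots,\pm\zeta_q\}$ shows that $D_s(\mu)\le\tau_q(\mu)$ when $2q+1\le2^s$. Conversely, let $s$ be an integer and $\operatorname{ddim}M\le s$. To each atom at distance less than $1/2$ from $M$, assign a point of $M$ at distance less than $1/2$. These points lie in $B(0,3/2)$ and are more than $\sqrt2-1>3/8$ apart. Since $M\cap B(0,3/2)$ is covered by $8^s$ balls of radius $3/16$, there are at most $8^s$ such atoms. Hence $D_s(\mu)\ge\tau_{8^s}(\mu)/2$, and
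$$d(\varepsilon)\asymp\log(1/\varepsilon)\qquad\text{as }\varepsilon\to0.\tag{3.6}$$
■

## 4. Algorithms with Nearly Minimal Average Error

We use Gaussian information. The algorithm chooses among balls of many radii, balancing the radius against the fit to the data.

Let $H$ be a finite dimensional subspace of $F_2$. Let $G:H\to\mathbb R^n$ have independent centered normal entries of variance $1/n$ in an orthonormal basis. For $v\ne0$, the ratio $|Gv|/\|v\|$ is distributed as a variable $\chi\ge0$ such that $n\chi^2$ is chi-square with $n$ degrees of freedom. We use the standard bounds
$$P(\chi\le u)\le u^ne^{n(1-u^2)/2}\quad(0<u\le1),\qquad P(\chi>1+u)\le e^{-nu^2/2}\quad(u>0).\tag{4.1}$$
The first implies
$$P(\chi\le u)\le(au)^m\qquad\text{for all }u>0\tag{4.2}$$
with $(m,a)=(n,\sqrt e)$. It also gives (4.2) with $(m,a)=(\beta n/2,\,1/(1-\beta))$ for any $0<\beta<1$. To see this, use $(1-u^2)/2\le(1-\beta/2)\log(1/u)$ when $u\le1-\beta$. For larger $u$ there is nothing to prove.

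Fix one of these pairs $(m,a)$, and let $0<p<m$ and $K\ge1$. Consider a sequence of pairs $(x_i,t_i)\in H\times(0,\infty)$ in which only finitely many $t_i$ lie below any given bound. Assume that
$$\sum_{i:\ t_i\le R,\ \|x_i-x\|\le R}t_i^p\le(KR)^p\qquad\text{for all }x\in H,\ R>0.\tag{4.3}$$
For $y\in\mathbb R^n$, let $\psi(y)$ be the point $x_i$ of the first pair minimizing the cost
$$t_i\max\{1,|Gx_i-y|/t_i\}^{m/(m-p)}.\tag{4.4}$$
This is a Borel function of $(G,y)$. Put
$$A=\Big(a^mK^p\frac{m}{m-p}\Big)^{1/(m-p)}\ge1.$$

**Lemma 4.1:** Let $x\in H$ satisfy $\|x-x_j\|\le t_j$. Then for all $\lambda,\kappa\ge1$,
$$P\big(\|x-\psi(Gx)\|>At_j\lambda\kappa\big)\le P\big(\chi^{m/(m-p)}>\lambda\big)+\kappa^{-(m-p)}.\tag{4.5}$$
If moreover $p\le m/2$ and $m-p>4$, then
$$E\|x-\psi(Gx)\|^2\le A^2t_j^2\Big(1+\frac C{\sqrt n}+\frac4{m-p-4}\Big).\tag{4.6}$$

**Proof:** Put $u=t_j\lambda$, $R=Au\kappa$ and $d_i=\|x_i-x\|$. The cost of $j$ exceeds $u$ with probability at most $P(\chi^{m/(m-p)}>\lambda)$.

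Suppose that the cost of $j$ is at most $u$ and the error exceeds $R$. Then some $i$ with $d_i>R$ has cost at most $u$. This means that
$$t_i\le u,\qquad |G(x_i-x)|\le t_i^{p/m}u^{1-p/m}.$$
By (4.2), for a given $i$ this has probability at most $a^mu^{m-p}t_i^pd_i^{-m}$. Write $d_i^{-m}=\int_{d_i}^\infty mv^{-m-1}dv$. Since $u\le R$, condition (4.3) gives
$$\sum_{i:\ t_i\le u,\ d_i>R}t_i^pd_i^{-m}\le\int_R^\infty mv^{-m-1}(Kv)^p\,dv=K^p\frac m{m-p}R^{p-m}.$$
The total probability is thus at most $(Au/R)^{m-p}=\kappa^{-(m-p)}$. This proves (4.5).

Now take $\kappa=\lambda$ and integrate the tail. Since $m/(m-p)\le2$,
$$\frac{E\|x-\psi(Gx)\|^2}{A^2t_j^2}\le1+\int_1^\infty4\lambda^3\big(P(\chi^2>\lambda)+\lambda^{p-m}\big)d\lambda=E\max(1,\chi)^8+\frac4{m-p-4}.$$
The second bound in (4.1) gives $E\max(1,\chi)^8\le1+C/\sqrt n$. ■

**Theorem 4.1:** Let $0<\delta<1$, $s\ge1$ and $n\ge C\delta^{-2}\log(2/\delta)\,s$. For every finite $M\subset F_2$ with $\operatorname{ddim}M\le s$ and every $\eta>0$, there are random nonadaptive information $N$ with $n$ functionals and an algorithm $\varphi$ depending on $N$ such that
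$$E\|Sf-\varphi(N(f))\|^2\le(1+\delta)\big(\operatorname{dist}(Sf,M)^2+\eta^2\big)\qquad\text{for all }f\in F_1.\tag{4.7}$$
Consequently, for every $\mu\in\mathcal P$,
$$r_n(\mu)\le(1+\delta)D_s(\mu).\tag{4.8}$$

**Proof:** Let $H$ be any finite dimensional subspace containing $M$. Take $0<\beta\le1/8$, and assume that $n\ge4\beta^{-2}s\log(4/\beta)$.

For each $t=\eta(1+\beta)^j$, $j\ge0$, choose a maximal subset $M(t)$ of $M$ with mutual distances greater than $\beta t$. We use all pairs $(z,t)$ with $z\in M(t)$. By (3.1), a ball of radius $R\ge t$ contains at most $(4R/(\beta t))^s$ points of $M(t)$. With $p=2s$, the sum in (4.3) is therefore at most
$$(4R/\beta)^s\sum_{t\le R}t^s\le(4R/\beta)^sR^s\,\frac{1+\beta}\beta\le(4R/\beta)^{2s}.$$
So (4.3) holds with $K=4/\beta$.

Take $(m,a)=(\beta n/2,\,1/(1-\beta))$. The assumption on $n$ says that $p\log K\le\beta m$. Hence $p\le\beta m$, $m-p\ge1/\beta$ and $\log A\le C\beta$.

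For $x\in H$, let $t$ be the least of our radii with $(1-\beta)t\ge\operatorname{dist}(x,M)$. Then $x$ is within $t$ of $M(t)$, and
$$t\le\max\Big\{\eta,\ \frac{1+\beta}{1-\beta}\operatorname{dist}(x,M)\Big\}.$$
Since $n\ge\beta^{-2}$, (4.6) yields an absolute constant $C_1\ge8$ such that
$$E\|x-\psi(Gx)\|^2\le(1+C_1\beta)\big(\operatorname{dist}(x,M)^2+\eta^2\big).$$
Choose $\beta=\delta/C_1$.

Let $\Pi$ be the orthogonal projection onto $H$. Put $N(f)=G\Pi Sf$ and $\varphi=\psi$. Passing from $x=\Pi Sf$ to $Sf$ adds $\|Sf-\Pi Sf\|^2$ both to the squared error and to the squared distance from $M$. This proves (4.7). To obtain (4.8), integrate with respect to $\mu$ and take the infimum over $M$ and $\eta$. ■

**Example 1** (continued): For Gaussian $\mu$ and a sufficiently large integer $C$, we now have $\tau_{Cn}(\mu)\le2D_n(\mu)$ as well as $D_{3n}(\mu)\le\tau_n(\mu)$. For such measures, doubling sets are no better than subspaces, up to constants. ■

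## 5. Optimal Information

We now show that, after a small perturbation of the measure, no information is substantially better than that of Theorem 4.1.

### (i) One Scale

Call $f_1,\dots,f_q\in F_1$ an *$(R,t,k)$-cloud* if $1\le k<q$, the points $Sf_i$ lie in a ball of radius $R$, and no ball of radius $t$ contains more than $k$ of them.

We perturb a cloud by Gaussian noise whose covariance is proportional to its own. Let $\bar f$ be the mean of the $f_i$. Let $J$ be uniform on $\{1,\dots,q\}$ and let $\gamma_1,\dots,\gamma_q$ be standard normal, all independent. For $0<\theta\le1/2$, put
$$Z=\frac\theta{\sqrt q}\sum_{i=1}^q\gamma_i(f_i-\bar f),\qquad Y=f_J+Z.\tag{5.1}$$
The mean minimizes the mean square distance, so $E\|SZ\|^2\le\theta^2R^2$. Let $\nu_0$ be the law of $Y$.

The next lemma extends to arbitrary clouds the argument given in [14] for coordinate vectors. The facts about entropy used in its proof can be found in [8].

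**Lemma 5.1:** For any information $N$, put
$$I=\Lambda(N)\log(2/\theta^2),\qquad \omega=\min\Big\{1,\frac{I+\log2}{\log(q/k)}\Big\}.$$
Then every algorithm $\varphi$ satisfies
$$e(\varphi,N,\nu_0)\ge t\sqrt{1-\omega}-\theta R.\tag{5.2}$$
If $N$ consists of $n$ nonadaptive functionals, one may take $I=n\log(2/\theta)$ instead.

**Proof:** Let $\Sigma$ be the centered covariance of $f_J$. It is positive definite on the span $V$ of the elements $f_i-\bar f$. The vector $X=\Sigma^{-1/2}(f_J-\bar f)$ has mean zero and identity covariance in $V$. Moreover,
$$(Y,g)=(\bar f,g)+(X+\theta\Gamma,\Sigma^{1/2}g),$$
where $\Gamma$ is standard Gaussian in $V$ and independent of $J$.

Thus $N$ observes inner products of $X+\theta\Gamma$ with vectors of $V$. Apply the Gram–Schmidt process to these vectors in order, discarding dependent ones. This does not change what is known after any round. So we may assume that the vectors $a_i$ used are orthonormal.

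By induction on the rounds, given $J$ and the values of earlier rounds, the component of $\Gamma$ orthogonal to the earlier vectors is standard Gaussian. Hence, given the earlier values $y$, the next round reveals the numbers
$$U_i/\theta+\xi_i,\qquad U_i=(X,a_i),$$
where the $\xi_i$ are independent standard normal variables, independent of $J$. Let $h$ denote differential entropy. By subadditivity, the conditional mutual information between this round and $J$ is at most
$$\sum_i\Big(h(U_i/\theta+\xi_i\mid y)-\tfrac12\log(2\pi e)\Big).\tag{5.3}$$

For nonadaptive $N$ there are no earlier values, and each $U_i$ has variance one. Each term of (5.3) is then at most $\frac12\log(1+\theta^{-2})\le\log(2/\theta)$.

In general, comparison with the Cauchy density gives $h(T)\le\log\pi+E\log(1+T^2)$ for a real random variable $T$ with a density. Apply Jensen's inequality in $\xi_i$, and note that $\pi<\sqrt{2\pi e}$. Each term of (5.3) is at most
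$$E\big[\log(2+U_i^2/\theta^2)\mid y\big]\le\log\theta^{-2}+E\big[\log(1+U_i^2)\mid y\big].$$
Let $b(y)$ be the relative entropy of the conditional law of $J$ with respect to the uniform law. For the fixed unit vector $a_i$, the mean of $1+(X,a_i)^2$ under the uniform law is $2$. The variational inequality for relative entropy therefore gives
$$E\big[\log(1+U_i^2)\mid y\big]\le b(y)+\log2.$$

Let $I_j$ be the mutual information between $J$ and the first $j$ rounds, and put $b_0=\log(2/\theta^2)$. Before round $j$ the mean of $b(y)$ is $I_{j-1}$. Hence
$$I_j+b_0\le(1+n_j)(I_{j-1}+b_0),\qquad I_0=0.$$
In both cases, then, the mutual information between $J$ and $N(Y)$ is at most $I$.

Let $\alpha$ be the probability that $\|Sf_J-\varphi(N(Y))\|\le t$. If $J$ and $N(Y)$ were independent, this event would have probability at most $k/q$. Data processing applied to its indicator gives $I\ge\alpha\log(q/k)-\log2$. Thus $\alpha\le\omega$, and
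$$E\|Sf_J-\varphi(N(Y))\|^2\ge t^2(1-\omega).$$
The triangle inequality in $L_2$ now yields (5.2). ■

Clouds can be found in any set that is hard to cover. Taking a separated subset would lose a factor of two in the radius. We avoid this loss with the core-set argument of Bădoiu, Har-Peled and Indyk [3].

**Lemma 5.2:** Let $0<\beta\le1$, $k=\lfloor\beta^{-2}\rfloor+1$, and let $q>k$ be an integer. If $E\subset F_2$ and $\operatorname{cov}(E,(1+\beta)t)>q^k$, then $E$ contains $q$ distinct points of which no $k+1$ lie in a ball of radius $t$.

**Proof:** For a finite nonempty set $T$, let $c(T)$ and $\operatorname{rad}T$ be the center and the radius of its smallest enclosing ball. The function $z\mapsto\max_{x\in T}\|x-z\|^2-\|z\|^2$ is convex. Hence
$$\max_{x\in T}\|x-z\|^2\ge(\operatorname{rad}T)^2+\|z-c(T)\|^2.\tag{5.4}$$

Choose $q$ points of $E$ in succession. Require each new point to be farther than $(1+\beta)t$ from $c(T)$ for every nonempty set $T$ of at most $k$ earlier points. There are at most $q^k$ such sets, so the choice is possible.

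Suppose that $z_1,\dots,z_{k+1}$, listed in the order of choice, lie in a ball of radius $t$. Put $T_i=\{z_1,\dots,z_i\}$. For $i\le k$, the point $z_{i+1}$ is farther than $(1+\beta)t$ from $c(T_i)$ and within $t$ of $c(T_{i+1})$. So these two centers are more than $\beta t$ apart. By (5.4),
$$(\operatorname{rad}T_{i+1})^2\ge(\operatorname{rad}T_i)^2+\beta^2t^2.$$
Summing gives $t^2\ge k\beta^2t^2>t^2$, a contradiction. ■

### (ii) All Scales

We remove clouds from the measure, from large scales to small ones. What survives a given scale is easy to cover at that scale, so Lemma 3.1 produces a doubling set. The error of this set is then bounded by the sizes of the clouds removed.

**Theorem 5.1:** Let $0<\delta,\rho<1$, $\Lambda\ge1$ and
$$s\ge C\delta^{-3}\Lambda\log\frac2{\delta\rho}.\tag{5.5}$$
Let $\mu\in\mathcal P$ and $0<\varepsilon<D_s(\mu)$. Then there is $\nu\in\mathcal P$ with $W(\mu,\nu)\le\rho\varepsilon$ such that
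$$e(\varphi,N,\nu)\ge(1-\delta)\varepsilon\tag{5.6}$$
for all information $N$ of weight at most $\Lambda$ and all algorithms $\varphi$. In particular, taking $\Lambda=n$ gives $r_n(\nu)\ge(1-\delta)\varepsilon$.

**Proof:** Set
$$\beta=\delta/5,\qquad\theta=\beta\rho/18,\qquad k=\lfloor\beta^{-2}\rfloor+1,\qquad t_j=(1+\beta)^j,$$
$$q=\Big\lceil k\exp\frac{\Lambda\log(2/\theta^2)+\log2}{\beta}\Big\rceil,\qquad Q=q^k.$$
Then $\log Q\le C\delta^{-3}\Lambda\log(2/(\delta\rho))$. If the constant in (5.5) is large enough, the dimension bound of Lemma 3.1 is at most $s$.

By density and (3.3), there is a measure $\mu'$ with finite support $T$ such that $W(\mu,\mu')\le\rho\varepsilon/2$ and $D_s(\mu')>\varepsilon$. Choose integers $j_0<j_1$ such that $S(T)$ lies in a ball of radius $t_{j_1}$ and
$$D_s(\mu')-(1+2\beta)t_{j_0}\ge\varepsilon.\tag{5.7}$$

*Decomposition.* Start with $\mu'$ and treat the levels $j=j_1-1,\dots,j_0$ in this order. As long as the support of the remaining measure contains an $(18t_j,t_j,k)$-cloud of $q$ distinct points, subtract the largest multiple of the uniform measure on that cloud which leaves a nonnegative measure. Each subtraction removes an atom, so the process ends. We obtain
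$$\mu'=\mu_0+\sum_\alpha w_\alpha\sigma_\alpha,\tag{5.8}$$
where $\mu_0\ge0$ and $\sigma_\alpha$ is the uniform probability measure on a cloud of level $j(\alpha)$. Put
$$\Delta^2=\sum_\alpha w_\alpha t_{j(\alpha)}^2.$$

*The clouds account for the width.* For $j_0\le j<j_1$, let $E_j$ be the image under $S$ of the support remaining after level $j$. For $j\ge j_1$, let $E_j=S(T)$. These sets increase with $j$.

They also satisfy (3.4). For $j\ge j_1$ one ball suffices. For $j<j_1$, a violation of (3.4) would give, by Lemma 5.2, another cloud of level $j$ in the remaining support.

Let $M$ be the set supplied by Lemma 3.1. The image of a cloud of level $j$ lies in $E_{j+1}$, and the image of the support of $\mu_0$ is $E_{j_0}$. By (3.5) and (5.8),
$$D_s(\mu')^2\le(1+2\beta)^2\big(t_{j_0}^2+(1+\beta)^2\Delta^2\big).$$
Together with (5.7), this gives
$$\Delta\ge\varepsilon':=\frac{\varepsilon}{(1+2\beta)(1+\beta)}.$$
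Multiply all the weights $w_\alpha$ by $(\varepsilon'/\Delta)^2$ and return the surplus to $\mu_0$. Then (5.8) still holds, and now $\Delta=\varepsilon'$.

*Perturbation.* Let $\nu_\alpha$ be the law of $Y$ in (5.1) for the cloud $\alpha$, and define
$$\nu=\mu_0+\sum_\alpha w_\alpha\nu_\alpha.$$
Coupling the components separately gives $W(\mu',\nu)\le18\theta\varepsilon'\le\rho\varepsilon/2$. Thus $W(\mu,\nu)\le\rho\varepsilon$.

If $\Lambda(N)\le\Lambda$, our choice of $q$ gives $\omega\le\beta$ in Lemma 5.1. Therefore
$$e(\varphi,N,\nu_\alpha)\ge\big(\sqrt{1-\beta}-18\theta\big)t_{j(\alpha)}\ge(1-2\beta)t_{j(\alpha)}.$$
The squared error is linear in the measure. Hence
$$e(\varphi,N,\nu)\ge(1-2\beta)\varepsilon'\ge(1-5\beta)\varepsilon,$$
which is (5.6). ■

### (iii) Robust Cardinality

**Theorem 5.2:** For every $\mu\in\mathcal P$, $\varepsilon>0$ and $0<\delta<1/3$,
$$\frac{c\,\delta^3}{\log(1/\delta)}\,d((1+\delta)\varepsilon)\le n(\varepsilon,\delta)\le\frac{C\log(1/\delta)}{\delta^2}\,d((1-2\delta)\varepsilon).\tag{5.9}$$

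**Proof:** Let $s=d((1-2\delta)\varepsilon)$. If $W(\mu,\nu)\le\delta\varepsilon$, then $D_s(\nu)\le(1-\delta)\varepsilon$ by (3.3). For $n$ as in Theorem 4.1 we get $r_n(\nu)\le\varepsilon$. This proves the upper bound.

For the lower bound, let $n=n(\varepsilon,\delta)$. Take the least integer $s$ satisfying (5.5) with $\Lambda=n$, with $\rho=\delta/2$, and with $\delta/3$ in place of $\delta$. Suppose that $D_s(\mu)>(1+\delta)\varepsilon$. Theorem 5.1, applied with error $(1+\delta)\varepsilon$, gives a measure $\nu$ such that
$$W(\mu,\nu)\le\delta\varepsilon,\qquad r_n(\nu)\ge(1-\delta/3)(1+\delta)\varepsilon>\varepsilon.$$
This contradicts the definition of $n$. Hence $d((1+\delta)\varepsilon)\le s$. ■

The upper bound does not require knowledge of $\nu$. By (4.7), one random method, built from a nearly optimal set for $\mu$, has root mean square error at most $\varepsilon$ under every $\nu$ in the ball.

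Many upper bounds on $r_n$ are multiples of the root mean square distance to a model set, such as a subspace, a codebook or a set of sparse vectors. These bounds are Lipschitz in the measure. The next corollary shows that (4.8) is essentially the best bound with this property.

**Corollary 5.1:** Let $L\ge1$ and $0<\delta<1/2$. Suppose that $U:\mathcal P\to\mathbb R$ is $L$-Lipschitz with respect to $W$, and that $r_n\le U$ on $\mathcal P$. Then $U\ge(1-2\delta)D_s$ whenever $s\ge C\delta^{-3}n\log(2L/\delta)$.

**Proof:** For $0<\varepsilon<D_s(\mu)$, use Theorem 5.1 with $\rho=\delta/L$. Then $U(\mu)\ge U(\nu)-\delta\varepsilon\ge(1-2\delta)\varepsilon$. ■

**Remark 5.1:** The order $\log(1/\rho)$ in (5.5) is sharp. Let $S$ be the identity, let $\mu$ be uniform on $q$ orthonormal vectors, and let $n\ge10$. Use Lemma 4.1 with $m=n$, $p=n/2$, and all $q$ points at each radius $2^j\eta$, $j\ge0$. Then (4.3) holds with $K^p=2q$. Arguing as in Theorem 4.1, we get $r_n(\nu)\le Cq^{2/n}W(\mu,\nu)$ for all $\nu$. The counting argument of Example 2 gives $D_s(\mu)>1/4$ for integers $s$ with $8^s\le q/2$. So for $\delta=1/2$, $\rho=cq^{-2/n}$ and large $q$, the conclusion of Theorem 5.1 fails for some $s$ of order $n\log(1/\rho)$. ■

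**Remark 5.2:** Let $b(\varepsilon)$ be the logarithm of the least size of a finite set with root mean square distance at most $\varepsilon$ from $Sf$. In Example 2, $b(\varepsilon)\asymp d(\varepsilon)$. For the identity and the uniform measure on the unit ball of $\mathbb R^m$, we have $b(\varepsilon)\asymp m\log(1/\varepsilon)$ as $\varepsilon\to0$, while $n(\varepsilon,\delta)\le m$. Thus $b$ cannot replace $d$ in (5.9). ■

## 6. Adaptive and Nonlinear Information

### (i) Adaptive Information

**Theorem 6.1:** Let $\mu\in\mathcal P$, $\varepsilon>0$, $0<\delta<1/3$ and $n=n^{\rm ad}((1-3\delta)\varepsilon,\delta)$. Then
$$n(\varepsilon,\delta)\le C_\delta\,2^n.\tag{6.1}$$
If $n$ is defined using information with at most $\ell$ rounds, then $2^n$ may be replaced by $(1+n/\ell)^\ell$.

**Proof:** The information in question has weight at most $\Lambda=2^n$. With at most $\ell$ rounds, the inequality of arithmetic and geometric means allows $\Lambda=(1+n/\ell)^\ell$. Repeating the lower bound argument of Theorem 5.2 with this $\Lambda$ gives
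$$d((1+\delta)(1-3\delta)\varepsilon)\le C_\delta\Lambda.$$
Since $(1+\delta)(1-3\delta)\le1-2\delta$, we have $d((1-2\delta)\varepsilon)\le C_\delta\Lambda$. Now apply the upper bound in (5.9). ■

**Example 2** (continued): We show that an exponential gap occurs. We use a variant of the search procedure of Indyk, Price and Woodruff [11], arranged to control the mean square error.

Put $\alpha_1=0$ and
$$\alpha_{j+1}=\alpha_j+\lfloor\alpha_j/3\rfloor+1,\qquad b_j=2^{\alpha_{j+1}-\alpha_j}.$$
Fix $m\ge1$ and let $q=b_1\cdots b_m$. Then $\log_2q=\alpha_{m+1}\ge(4/3)^{m-1}$. Assign digits $(h_1(i),\dots,h_m(i))$ to the indices $i\le q$ by a uniformly random bijection onto $\prod_j\{1,\dots,b_j\}$. Take independent random signs $\sigma_i$, and write $f_i=(f,\zeta_i)$.

The method guesses one digit at each of $m$ stages. At stage $j$ it evaluates
$$u=\sum\sigma_if_i,\qquad v=\sum\sigma_ih_j(i)f_i,$$
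where the sums run over the indices whose first $j-1$ digits agree with the earlier guesses. The new guess is an element of $\{1,\dots,b_j\}$ nearest to $v/u$, or $1$ if $u=0$. The $m$ guesses determine an index $i$. The method evaluates $f_i$ and returns $f_i\zeta_i$. It uses $2m+1$ functionals, and its error never exceeds $\|f\|$.

Let $\eta=\operatorname{dist}(f,M_q)$. If $\|f\|\le3\eta$, the error is at most $3\eta$. Otherwise $\eta<1/2$, and the nearest point of $M_q$ is $\pm\zeta_{i_0}$ for some $i_0\le q$. Then $|f_{i_0}|>1/2$ and $\sum_{i\ne i_0}f_i^2\le\eta^2$.

Consider
$$u'=\sum\sigma_if_i,\qquad v'=\sum\sigma_i\big(h_j(i)-h_j(i_0)\big)f_i,$$
summed over those $i\ne i_0$ that share their first $j-1$ digits with $i_0$. A given $i$ does so with probability at most $2^{-\alpha_j}$. Hence
$$Eu'^2\le2^{-\alpha_j}\eta^2,\qquad Ev'^2\le b_j^22^{-\alpha_j}\eta^2.$$
If the earlier guesses are right, then $u=\sigma_{i_0}f_{i_0}+u'$ and $v=h_j(i_0)u+v'$. So the next guess is right whenever $|u'|<1/4$ and $|v'|<1/8$. By Chebyshev's inequality and $\alpha_j\ge j-1$, the probability of any wrong guess is at most
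$$80\eta^2\sum_jb_j^22^{-\alpha_j}\le320\eta^2\sum_j2^{-\alpha_j/3}\le1600\eta^2.$$
The error is at most $\eta$ if all guesses are right, and at most $3/2$ otherwise. Thus the mean square error is at most $61^2\eta^2$ for every $f$. It follows that
$$r^{\rm ad}_{2m+1}(\nu)\le61\big(\tau_q(\mu)+W(\mu,\nu)\big).$$

Fix $0<\delta\le1/200$. Some $m$ of order $\log\log(1/\varepsilon)$ gives $\tau_q(\mu)\le\varepsilon/200$, and then $n^{\rm ad}(\varepsilon,\delta)\le2m+1$. Combining this with (3.6), (5.9) and (6.1), we obtain the exact orders as $\varepsilon\to0$.

| Class of methods | Number of functionals |
|---|---|
| affine algorithms | $\varepsilon^{-2}$ |
| all algorithms, nonadaptive, robust | $\log(1/\varepsilon)$ |
| all algorithms, adaptive, robust | $\log\log(1/\varepsilon)$ |
| all algorithms, for $\mu$ alone | $1$ |

■

### (ii) Nonlinear Information

Approximation by a Lipschitz encoder and a Lipschitz decoder was studied in [7], where its rates are compared with entropy numbers. In [5], recovery near the range of a Lipschitz decoder uses a number of measurements which grows with the logarithm of the accuracy. When the encoder is Lipschitz too, Lemma 3.1 gives a comparison for each $n$ without this factor.

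**Theorem 6.2:** Let $0<\delta<1$ and $L\ge1$. Let $a:F_2\to\mathbb R^n$ and $b:\mathbb R^n\to F_2$ be Lipschitz for some norm on $\mathbb R^n$, with product of Lipschitz constants at most $L$. If $n'\ge C_\delta n\log(2L)$, then for every $\mu\in\mathcal P$,
$$r_{n'}(\mu)\le(1+\delta)\Big(\int\|Sf-b(a(Sf))\|^2\,\mu(df)\Big)^{1/2}.\tag{6.2}$$

**Proof:** Denote the square root in (6.2) by $e(\mu)$. Rescale the norm so that $b$ is 1-Lipschitz and $a$ is $L$-Lipschitz. First let $\mu$ have finite support $T$. Put $\beta=\delta/15$, $t_j=(1+\beta)^j$ and
$$E_j=\{x\in S(T):\|x-b(a(x))\|\le t_j\}.$$
The image under $a$ of a ball of radius $18t_j$ is covered by at most $Q=(1+36L/\beta)^n$ balls of radius $\beta t_j$. Applying $b$ to their centers proves (3.4).

Lemma 3.1 gives a set $M$ of doubling dimension at most $s=C_\delta n\log(2L)$ such that
$$\operatorname{dist}(x,M)\le(1+2\beta)\max\{t_{j_0},(1+\beta)\|x-b(a(x))\|\},\qquad x\in S(T).$$
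Letting $j_0\to-\infty$ yields $D_s(\mu)\le(1+\delta/3)e(\mu)$. Both sides are continuous with respect to $W$, so this holds for all $\mu\in\mathcal P$. Finally, apply Theorem 4.1 with $\delta/3$. ■

## 7. Stable Exact Recovery

We say that $n$ functionals give *stable exact recovery* for $\mu$ if there is a finite $L$ such that
$$r_n(\nu)\le L\,W(\mu,\nu)\qquad\text{for all }\nu\in\mathcal P.\tag{7.1}$$
Here the required number of functionals can be found up to an additive constant.

Let $M$ be the support of the law of $Sf$ under $\mu$. Its *Assouad dimension* $\dim_AM$ is the infimum of those $s$ for which some $C_0<\infty$ satisfies
$$\operatorname{cov}(M\cap B(x,R),t)\le C_0(R/t)^s\qquad\text{for all }x\in F_2,\ 0<t\le R;\tag{7.2}$$
see [15]. For compactly supported measures in Euclidean space, it is shown in [4] that $\dim_AM<n$ makes almost every rank $n$ projection invertible on a set of full measure, with a pointwise Hölder inverse of every exponent below one. For deterministic bounds on general model sets, see [6].

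**Theorem 7.1:** If (7.1) holds, then $\dim_AM\le n$. If $\dim_AM<n-2$, then (7.1) holds.

**Proof:** Assume (7.1) with $L\ge1$. Let $0<t\le R$, and let $x_1,\dots,x_q\in M\cap B(x,R)$, $q\ge2$, have mutual distances greater than $4t$. Fix $0<\kappa<1/2$ and put $\theta=\kappa t/(8LR)$.

The sets $A_i=\{f:\|Sf-x_i\|<\theta R\}$ are disjoint and have positive measure. Choose $f_i\in A_i$. These points form a $(2R,t,1)$-cloud. Let $\nu_0$ be the law of the corresponding $Y$ in (5.1). Put $w=q\min_i\mu(A_i)$ and
$$\nu=\mu-\frac wq\sum_{i=1}^q\mu(\,\cdot\mid A_i)+w\nu_0\in\mathcal P.$$
Moving the removed mass to the points $f_i$ and then adding the noise shows that $W(\mu,\nu)\le4\theta R\sqrt w$.

Lemma 5.1, with $I=n\log(2/\theta)$, gives
$$r_n(\nu)\ge\sqrt w\,\big(t\sqrt{1-\omega}-2\theta R\big).$$
By (7.1), $t\sqrt{1-\omega}\le6L\theta R\le\kappa t$. Thus $\omega\ge1-\kappa^2$, and so
$$q^{1-\kappa^2}\le2\Big(\frac{16LR}{\kappa t}\Big)^n.$$
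A maximal family $x_1,\dots,x_q$ gives a cover by balls of radius $4t$. Hence $\dim_AM\le n/(1-\kappa^2)$. Let $\kappa\to0$.

Conversely, choose $s$ and $p$ with $\dim_AM<s<p<n-2$. Let $M'$ be a finite nonempty subset of $M$, let $H$ be a finite dimensional subspace containing it, and let $\eta>0$. For each $t=2^j\eta$, $j\ge0$, use the points of a maximal subset of $M'$ with mutual distances greater than $t/2$. By (7.2), a ball of radius $R\ge t$ contains at most $C_0(4R/t)^s$ of these points. Summing over $t$ proves (4.3), with $K$ independent of $M'$ and $\eta$. Every $x\in H$ lies in one of the resulting balls with radius at most $\max\{\eta,4\operatorname{dist}(x,M')\}$.

Choose $0<\alpha<1$ with $(1-\alpha)(n-p)>2$. Apply (4.5) with $(m,a)=(n,\sqrt e)$, $\lambda=v^\alpha$ and $\kappa=v^{1-\alpha}$. Its right side is integrable against $v\,dv$ on $[1,\infty)$. Projecting onto $H$ as in Theorem 4.1, we obtain a random method such that
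$$E\|Sf-\varphi(N(f))\|^2\le L^2\big(\operatorname{dist}(Sf,M')^2+\eta^2\big)\qquad\text{for all }f,$$
with $L\ge1$ independent of $M'$ and $\eta$. Integrate with respect to $\nu$, let $\eta\to0$, and let $M'$ increase to a dense subset of $M$. Since $Sf\in M$ almost surely under $\mu$,
$$r_n(\nu)\le L\Big(\int\operatorname{dist}(Sf,M)^2\,\nu(df)\Big)^{1/2}\le L\,W(\mu,\nu).$$
■

**Example 2** (continued): The support contains infinitely many orthonormal vectors, so its Assouad dimension is infinite. One functional recovers $f$ exactly, but no finite number of nonadaptive functionals gives stable exact recovery. ■
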